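# A Short Proof of the Lexicographic Sensitivity Theorem for Nonsmooth Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a Carathéodory ordinary differential equation (ODE) whose right-hand side is lexicographically smooth in the state and has an integrable Lipschitz constant near a reference solution. Khan and Barton proved that the solution is lexicographically smooth at the reference initial condition, and that its lexicographic derivatives are obtained from the unique solution of a matrix ODE. This article gives a short, self-contained proof of their theorem. The argument rests on an exact identity: difference quotients of solutions solve the ODE formed from difference quotients of the right-hand side. Its only analytic tools are the contraction principle and dominated convergence. A separate averaging argument shows that the lexicographic derivatives of any lexicographically smooth map between Euclidean spaces lie in Clarke's generalized Jacobian. This shortens and strengthens the companion result of Khan and Barton, which placed them in the plenary hull of that set.

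**Keywords** Lexicographic derivatives · Generalized Jacobians · Sensitivity analysis · Carathéodory equations

**Mathematics Subject Classification** 49J52 · 34A12 · 90C31

## 1 Introduction

Newton-type and bundle methods for problems with embedded ODEs need derivatives of the ODE solution with respect to its initial condition. For a smooth right-hand side, the variational equation supplies them [1, Ch. V]. For a Lipschitz right-hand side, Clarke's variational inclusion [2, Theorem 7.4.1] encloses the generalized Jacobian of the solution map, but the enclosure can be strict. Pang and Stewart [3] described directional derivatives of nonsmooth solution maps by an auxiliary ODE. Marx and Pauwels [4] showed that the variational inclusion yields a conservative Jacobian when the vector field is Lipschitz and path differentiable.

Khan and Barton [5] obtained an exact sensitivity equation using Nesterov's lexicographic derivatives [6]. Their main theorem [5, Theorem 4.2] concerns right-hand sides that are measurable in time, lexicographically smooth in the state, and integrably Lipschitz near a reference solution. It states that lexicographic smoothness passes to the solution map, whose lexicographic derivatives are then determined by a uniquely solvable matrix ODE. The theorem has since been extended to differential-algebraic equations [7] and to hybrid systems [8]. I know of no shorter proof than the original one, which establishes a first-order theorem by a sequence of error estimates, verifies that its hypotheses persist under differentiation, and then carries out three inductions.

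The purpose of this article is to prove the full theorem from two short lemmas and one recursion. A single truncation puts the right-hand side in a class that is closed under difference quotients along continuous curves and under pointwise limits. On this class, solving the ODE commutes with pointwise limits and with difference quotients along solutions. It therefore commutes with directional differentiation, and this step can be repeated without checking any new bounds.

The plan of iterating a first-order result, and of proving uniqueness one column at a time, is taken from [5]. The weighted norm used below is Bielecki's [9]. Deducing differentiability from continuous dependence, applied to an equation for the difference quotients, is classical for smooth ODEs [1, Ch. V]. Differentiation of parametric fixed points is also a standard theme; see [10] for a recent nonsmooth first-order result. The contribution here is to combine these ideas so that one step handles every order of lexicographic differentiation. No result of [3] or [5] is used in the proofs.

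Khan and Barton also proved that lexicographic derivatives lie in the plenary hull of Clarke's generalized Jacobian [5, Corollary 3.2], and asked whether the hull can be omitted [5, Sect. 5]. This is known for scalar functions [6] and for piecewise differentiable maps [11]. I have not found the general case settled in the literature; a recent discussion is [12, Sect. 6.3]. It is settled affirmatively below by averaging Jacobians over cubes, a device that Imbert [13] used to compute the support function of the generalized Jacobian.

Section 2 fixes definitions. Section 3 proves the inclusion in Clarke's generalized Jacobian. Section 4 proves the sensitivity theorem, without using Section 3, and then combines the two results.

## 2 Background

Vectors carry the Euclidean norm. Throughout, $I=[t_0,t_f]$ with $t_0<t_f$, and $\|\cdot\|_\infty$ is the supremum norm on $C(I,\mathbb R^n)$. Measurability is in the sense of Lebesgue. A *solution* of an ODE is an absolutely continuous function that satisfies it almost everywhere. For a function $g$ of $(t,v)$, the symbol $g_t$ stands for $g(t,\cdot)$.

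If $g$ is measurable in $t$ and continuous in $v$, and $u$ is continuous, then $t\mapsto g(t,u(t))$ is measurable. Indeed, it is the pointwise limit of the functions obtained by replacing $u$ with step functions that sample $u$ on finer and finer grids.

### 2.1 Difference Quotients and Generalized Jacobians

Let $X\subset\mathbb R^n$ be open, $\phi:X\to\mathbb R^m$, and $a\in X$. For $\tau>0$, write

$$
\Delta_{a,\tau}\phi(v):=\frac{\phi(a+\tau v)-\phi(a)}{\tau}.
$$

The map $\phi$ is *directionally differentiable* at $a$ if $\phi'(a;v):=\lim_{\tau\downarrow0}\Delta_{a,\tau}\phi(v)$ exists for all $v\in\mathbb R^n$. In that case $\phi'(a;\cdot)$ is positively homogeneous, and any Lipschitz constant of $\phi$ near $a$ is a global Lipschitz constant of $\phi'(a;\cdot)$. The same notation is used for maps with values in $C(I,\mathbb R^n)$.

If $\phi$ is Lipschitz near $x$, then its Jacobian $J\phi$ exists almost everywhere near $x$ by Rademacher's theorem. *Clarke's generalized Jacobian* $\partial\phi(x)$ is the convex hull of all limits of sequences $J\phi(y_i)$, where $y_i\to x$ through points of differentiability [2]. It is nonempty, compact and convex. Its *plenary hull* is the superset of $\partial\phi(x)$ formed by the matrices $H$ such that $Hv\in\partial\phi(x)v$ for every $v$.

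### 2.2 Lexicographic Derivatives

The map $\phi$ is *lexicographically smooth* at $x$ [6] if it is Lipschitz near $x$ and, for each $p\in\mathbb N$ and each $M=[m_1\ \cdots\ m_p]\in\mathbb R^{n\times p}$, the recursion

$$
\phi^{(0)}_{x,M}:=\phi'(x;\cdot),\qquad
\phi^{(j)}_{x,M}:=\big[\phi^{(j-1)}_{x,M}\big]'(m_j;\cdot),\quad j=1,\dots,p,
$$

defines functions on all of $\mathbb R^n$. Since $\phi^{(j)}_{x,M}$ involves only the first $j$ columns of $M$, the later columns may be dropped from the subscript. Following [11], put

$$
\phi'(x;M):=\big[\phi^{(0)}_{x,M}(m_1)\ \ \phi^{(1)}_{x,M}(m_2)\ \cdots\ \phi^{(p-1)}_{x,M}(m_p)\big]. \tag{1}
$$

The next lemma is due to Nesterov [6] (see also [5, Lemma 2.1]). A proof is included for completeness.

**Lemma 2.1** *If $\phi$ is lexicographically smooth at $x$ and $M\in\mathbb R^{n\times p}$, then $\phi^{(p)}_{x,M}(Mz)=\phi'(x;M)\,z$ for all $z\in\mathbb R^p$.*

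*Proof* Omit the subscripts $x,M$. We show that, for $1\le i\le j\le p$,

$$
\phi^{(j)}(v+\lambda m_i)=\phi^{(j)}(v)+\lambda\,\phi^{(i-1)}(m_i),\qquad \forall v\in\mathbb R^n,\ \forall\lambda\in\mathbb R. \tag{2}
$$

For small $\tau>0$ and $\sigma:=\tau/(1+\tau\lambda)$, positive homogeneity of $\psi:=\phi^{(i-1)}$ gives

$$
\Delta_{m_i,\tau}\psi(v+\lambda m_i)=\Delta_{m_i,\sigma}\psi(v)+\lambda\psi(m_i).
$$

Letting $\tau\downarrow0$ proves (2) for $j=i$. Identity (2) passes from $\phi^{(j)}$ to each of its difference quotients, and hence to $\phi^{(j+1)}$. Finally, start from $\phi^{(p)}(0)=0$ and apply (2) with $j=p$ once for each column. □

For nonsingular $M\in\mathbb R^{n\times n}$, the map $\phi^{(n)}_{x,M}$ is therefore linear. Its matrix

$$
J_{\mathrm L}\phi(x;M)=\phi'(x;M)\,M^{-1}
$$

is a *lexicographic derivative*, and $\partial_{\mathrm L}\phi(x)$ denotes the set of all such matrices. For general $M$, the article [5] writes $\tilde J_{\mathrm L}\phi(x;M)\,M$ for the matrix with columns $\phi^{(p)}_{x,M}(m_j)$. By Lemma 2.1, that matrix is $\phi'(x;M)$.

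## 3 Relating Lexicographic Derivatives to Clarke's Jacobian

A *cube* is a set $Q=z+\sigma[0,1]^n$ with $z\in\mathbb R^n$ and $\sigma>0$. If $\psi$ is Lipschitz on a neighborhood of $Q$, let $\langle J\psi\rangle_Q:=\sigma^{-n}\int_Q J\psi(y)\,dy$ be the mean of its Jacobian over $Q$.

**Lemma 3.1** *If $\phi$ is Lipschitz near $a$ and directionally differentiable at $a$, then for every cube $Q$,*

$$
\big\langle J[\phi'(a;\cdot)]\big\rangle_Q=\lim_{\tau\downarrow0}\,\langle J\phi\rangle_{a+\tau Q}.
$$

*Proof* Let $e_i$ be the $i$th coordinate vector, and let $F_i:=\{y\in Q:y_i=z_i\}$. For $\psi$ Lipschitz near $Q$, integration along the segments parallel to $e_i$ gives

$$
\langle J\psi\rangle_Q\,e_i=\sigma^{-n}\int_{F_i}\big(\psi(y+\sigma e_i)-\psi(y)\big)\,dy.
$$

When $n=1$, the integral over $F_i$ means evaluation at a point. For small $\tau$, the maps $\Delta_{a,\tau}\phi$ are Lipschitz near $Q$ and uniformly bounded on $Q$, and they converge pointwise to $\phi'(a;\cdot)$. Dominated convergence on the faces thus gives $\langle J\Delta_{a,\tau}\phi\rangle_Q\to\langle J[\phi'(a;\cdot)]\rangle_Q$. A change of variables shows that $\langle J\Delta_{a,\tau}\phi\rangle_Q=\langle J\phi\rangle_{a+\tau Q}$. □

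**Theorem 3.1** *Let $X\subset\mathbb R^n$ be open. If $\phi:X\to\mathbb R^m$ is lexicographically smooth at $x\in X$, then $\partial_{\mathrm L}\phi(x)\subset\partial\phi(x)$.*

*Proof* Fix a nonsingular $M\in\mathbb R^{n\times n}$. We claim that, for $j=0,\dots,n$,

$$
\big\langle J\phi^{(j)}_{x,M}\big\rangle_Q\in\partial\phi(x)\qquad\text{for every cube }Q. \tag{3}
$$

For $\varepsilon>0$, let $C_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\partial\phi(x)$. It contains $J\phi(y)$ for all points of differentiability $y$ close enough to $x$. Otherwise, since $J\phi$ is bounded near $x$, some sequence $J\phi(y_i)$ with $y_i\to x$ would have a limit outside $\partial\phi(x)$. Being closed and convex, $C_\varepsilon$ also contains $\langle J\phi\rangle_{x+\tau Q}$ for small $\tau$. As $\varepsilon$ is arbitrary, Lemma 3.1 gives (3) for $j=0$.

Since $\partial\phi(x)$ is closed, Lemma 3.1 applied to $\phi^{(j-1)}_{x,M}$ at $m_j$ carries (3) from $j-1$ to $j$. For $j=n$, the Jacobian in (3) is the constant matrix $J_{\mathrm L}\phi(x;M)$. □

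In particular, $\partial_{\mathrm L}\phi(x)$ lies in the plenary hull of $\partial\phi(x)$, which is [5, Corollary 3.2].

## 4 Lexicographic Derivatives of ODE Solutions

### 4.1 Differentiating the Solution Operator

Fix an integrable function $k:I\to[0,\infty)$. Call $g:I\times\mathbb R^n\to\mathbb R^n$ a *$k$-field* if

- $g(\cdot,v)$ is measurable for every $v\in\mathbb R^n$, and
- for every $t\in I$, the map $g_t$ is $k(t)$-Lipschitz on $\mathbb R^n$ and satisfies $g_t(0)=0$.

A pointwise limit of a sequence of $k$-fields is again a $k$-field. The first lemma is the standard well-posedness statement for this class.

**Lemma 4.1** *For each $k$-field $g$ and each $d\in\mathbb R^n$, the problem*

$$
\dot u(t)=g(t,u(t)),\qquad u(t_0)=d
$$

*has exactly one solution on each interval $[t_0,t_1]\subset I$. Let $S_g(d)\in C(I,\mathbb R^n)$ be the solution on $I$, and let $L:=2\exp(2\int_I k)$. If $h$ is also a $k$-field, $e\in\mathbb R^n$, and $w=S_h(e)$, then*

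$$
\|S_g(d)-w\|_\infty\le L\Big(\|d-e\|+\int_I\|g(s,w(s))-h(s,w(s))\|\,ds\Big). \tag{4}
$$

*Proof* Put $K(t):=\int_{t_0}^tk$, and give $C(I,\mathbb R^n)$ the norm $\|u\|_*:=\max_{t}\exp(-2K(t))\|u(t)\|$. Then $\|u\|_*\le\|u\|_\infty\le\frac L2\|u\|_*$. The solutions are the fixed points of

$$
(Tu)(t):=d+\int_{t_0}^tg(s,u(s))\,ds,
$$

where the integrand is measurable and bounded by $k(s)\|u\|_\infty$. Since $\int_{t_0}^tk\exp(2K)\le\frac12\exp(2K(t))$, the map $T$ is a $\frac12$-contraction for $\|\cdot\|_*$. It therefore has a unique fixed point $u=S_g(d)$, and the same argument applies on $[t_0,t_1]$. Moreover,

$$
\|u-w\|_*\le\|Tu-Tw\|_*+\|Tw-w\|_*\le\tfrac12\|u-w\|_*+\|Tw-w\|_\infty,
$$

so $\|u-w\|_\infty\le L\|Tw-w\|_\infty$. This gives (4), because $(Tw-w)(t)=d-e+\int_{t_0}^t(g-h)(s,w(s))\,ds$. □

The second lemma says that a directional derivative of such a solution operator is a solution operator of the same kind.

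**Lemma 4.2** *Let $g$ be a $k$-field, let $a\in\mathbb R^n$, and let $u:=S_g(a)$. Suppose that $g_t$ is directionally differentiable at $u(t)$ for every $t\in I$. Then $h(t,v):=g_t'(u(t);v)$ is a $k$-field, $S_g$ is directionally differentiable at $a$, and*

$$
S_g'(a;\cdot)=S_h.
$$

*Proof* For $\tau>0$, the function

$$
g^\tau(t,v):=\frac{g(t,u(t)+\tau v)-g(t,u(t))}{\tau}
$$

is a $k$-field. Hence so is its pointwise limit $h$.

Fix $d\in\mathbb R^n$. Subtracting the ODEs for $S_g(a+\tau d)$ and $u$ shows that $y:=(S_g(a+\tau d)-u)/\tau$ satisfies $\dot y=g^\tau(t,y)$ and $y(t_0)=d$. That is,

$$
\Delta_{a,\tau}S_g=S_{g^\tau}. \tag{5}
$$

With $w:=S_h(d)$, estimate (4) now gives

$$
\|\Delta_{a,\tau}S_g(d)-w\|_\infty\le L\int_I\|g^\tau(s,w(s))-h(s,w(s))\|\,ds.
$$

For each $s$, the integrand tends to zero as $\tau\downarrow0$ by the definition of $h$, and it is at most $2k(s)\|w\|_\infty$. The integral therefore tends to zero by dominated convergence. □

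### 4.2 Obtaining the Sensitivity ODE

The following statement contains [5, Theorem 4.2]. The original also assumes that $X$ is connected, that $\|f\|$ has an integrable bound on $N$, and that $f_t$ is lexicographically smooth on all of $X$ for $t\notin Z$. These extra assumptions are not needed.

**Theorem 4.1** *Let $X\subset\mathbb R^n$ be open, let $f:I\times X\to\mathbb R^n$, and consider the ODE*

$$
\dot x(t)=f(t,x(t)),\qquad x(t_0)=c. \tag{6}
$$

*Assume that:*

- *$f(\cdot,c)$ is measurable for every $c\in X$;*
- *for some $c_0\in X$, problem (6) with $c=c_0$ has a solution $\bar x:I\to X$;*
- *$f_t$ is lexicographically smooth at $\bar x(t)$ for all $t$ outside a null set $Z\subset I$;*
- *there are an open set $N$ with $\bar x(I)\subset N\subset X$ and an integrable $k:I\to[0,\infty]$ such that $f_t$ is $k(t)$-Lipschitz on $N$ whenever $k(t)<\infty$.*

*Put $\hat f_t:=f_t$ for $t\notin Z$, and $\hat f_t:=0$ for $t\in Z$. Then:*

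*(a) For all $c$ in a neighborhood of $c_0$, problem (6) has a unique solution $x(\cdot,c)$ on $I$. The maps $x_t:=x(t,\cdot)$, $t\in I$, have a common Lipschitz constant on this neighborhood.*

*(b) For every $t\in I$, the map $x_t$ is lexicographically smooth at $c_0$.*

*(c) For every $p\in\mathbb N$ and $M\in\mathbb R^{n\times p}$, the function $t\mapsto x_t'(c_0;M)$ is the unique solution on $I$ of*

$$
\dot A(t)=\hat f_t'\big(\bar x(t);A(t)\big),\qquad A(t_0)=M. \tag{7}
$$

*Proof* Changing a right-hand side on a null set of times does not change the solutions of (6) or (7). We may thus set $f_t:=0$ and $k(t):=0$ on $Z\cup\{k=\infty\}$. Now $k$ is finite, $\hat f=f$, and $f_t$ is lexicographically smooth at $\bar x(t)$ for every $t$.

(a) Since $\bar x(I)$ is compact, there is $r>0$ such that $N$ contains the closed ball of radius $r$ about each $\bar x(t)$. Let $\pi$ be the nearest-point projection onto the closed ball of radius $r$ about $0$. As $\pi$ is $1$-Lipschitz,

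$$
g(t,v):=f\big(t,\bar x(t)+\pi(v)\big)-f\big(t,\bar x(t)\big)
$$

is a $k$-field, and $S_g(0)=0$. On any interval where $\|u(t)\|\le r$, the function $\bar x+u$ solves $\dot x=f(t,x)$ exactly when $u$ solves $\dot u=g(t,u)$.

By (4) with $h=g$, the map $S_g$ is $L$-Lipschitz. If $\|d\|<r/L$, then $\|S_g(d)\|_\infty<r$, so $\bar x+S_g(d)$ solves (6) with $c=c_0+d$. By the uniqueness in Lemma 4.1, any solution with this initial value agrees with $\bar x+S_g(d)$ up to and including the first time at which its distance from $\bar x$ equals $r$. There is therefore no such time, and the two solutions agree on $I$. Thus

$$
x(\cdot,c_0+d)=\bar x+S_g(d)\qquad\text{for }\|d\|<r/L, \tag{8}
$$

which proves (a).

(b) Fix $M=[m_1\ \cdots\ m_p]$. We construct $k$-fields $h_0,\dots,h_p$ and curves $a_j:=S_{h_{j-1}}(m_j)$ such that, for all $t\in I$ and $d\in\mathbb R^n$, the derivative $[x_t]^{(j)}_{c_0,M}(d)$ exists and

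$$
h_j(t,\cdot)=[f_t]^{(j)}_{\bar x(t),[a_1(t)\ \cdots\ a_j(t)]},\qquad
[x_t]^{(j)}_{c_0,M}(d)=S_{h_j}(d)(t). \tag{9}
$$

For $j=0$, apply Lemma 4.2 to $g$ at $a=0$. The resulting field $h_0$ satisfies (9), by (8) and because $\pi$ is the identity near $0$.

Suppose that $h_{j-1}$ has been constructed. Since $f_t$ is lexicographically smooth at $\bar x(t)$, the map $h_{j-1}(t,\cdot)$ is directionally differentiable at $a_j(t)$. Apply Lemma 4.2 to $h_{j-1}$ at $a=m_j$. It gives a $k$-field

$$
h_j(t,\cdot)=[h_{j-1}(t,\cdot)]'(a_j(t);\cdot)\qquad\text{with}\qquad S_{h_{j-1}}'(m_j;\cdot)=S_{h_j}.
$$

These are the two identities in (9). Since $M$ was arbitrary, (b) follows.

(c) By (1) and (9), $x_t'(c_0;M)=[a_1(t)\ \cdots\ a_p(t)]$. Also by (1), for an unknown $A=[b_1\ \cdots\ b_p]$, the $j$th column of (7) reads

$$
\dot b_j(t)=[f_t]^{(j-1)}_{\bar x(t),[b_1(t)\ \cdots\ b_{j-1}(t)]}\big(b_j(t)\big),\qquad b_j(t_0)=m_j.
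$$

If $b_i=a_i$ for all $i<j$, a condition that is empty for $j=1$, this is the problem $\dot b_j=h_{j-1}(t,b_j)$, $b_j(t_0)=m_j$. Its unique solution is $a_j$. Taking the columns in order shows that $[a_1\ \cdots\ a_p]$ solves (7) and that no other function does. □

**Remark 4.1** Two choices account for the brevity of this proof.

First, the remainder in Lemma 4.2 is evaluated at $w(s)$, which does not depend on $\tau$. Its convergence is then just the definition of a directional derivative. In [5, Theorem 4.1], the remainder is evaluated along the perturbed solution. That proof controls it with a first-order expansion that is uniform in the direction, together with bounds on two error functions.

Second, the ODE is localized only once. All later fields are globally Lipschitz with the same $k$, so Lemma 4.2 applies directly to its own output. Lemma 4.1 replaces the Carathéodory existence and continuation argument, the continuous dependence theorem, and the three applications of Gronwall's inequality in [5]. The separate verification in [5, Corollary 4.1] becomes unnecessary.

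Combining the two theorems gives elements of Clarke's generalized Jacobian for the solution map.

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, let $M\in\mathbb R^{n\times n}$ be nonsingular and let $A$ solve (7). Then*

$$
A(t)\,M^{-1}=J_{\mathrm L}x_t(c_0;M)\in\partial x_t(c_0),\qquad\forall t\in I.
$$

*Proof* The equality follows from Theorem 4.1(c) and Lemma 2.1. The inclusion follows from Theorem 4.1(b) and Theorem 3.1. □

## 5 Conclusions

Lexicographic derivatives are built from difference quotients and pointwise limits, so a property that survives these two operations survives lexicographic differentiation. Applied to solution operators of $k$-fields, this observation proves the sensitivity theorem of Khan and Barton at full strength. Applied to mean Jacobians over cubes, it shows that lexicographic derivatives belong to Clarke's generalized Jacobian. Consequently, under the hypotheses of Theorem 4.1, solving (7) from the identity matrix produces an element of Clarke's generalized Jacobian of the solution map, and the plenary hull is no longer needed.
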